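# The $N^{7/2}$ Limit of Leave-One-Out Selection for Nadaraya–Watson Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric uncertainty quantification (NUQ) runs a Nadaraya–Watson vote on a neural network embedding and tunes it by cross-validated accuracy. This paper determines, up to a factor $N^{o(1)}$, how many such classifiers leave-one-out validation can safely compare on $N$ i.i.d. examples. The candidates must be chosen before the sample is drawn, and the number of classes is fixed. The distribution, the embeddings, their dimensions and the nonnegative kernels are arbitrary.

With at most $N^{7/2-\kappa}$ candidates, with probability tending to one, no candidate's risk exceeds its leave-one-out estimate by more than $N^{-c(\kappa)}$. This includes classifiers that abstain by the kernel-based NUQ test at a level below $1/2$. In contrast, among $O(N^{7/2})$ embeddings of dimension $O(N)$ with the Gaussian kernel, one can have leave-one-out error at most $2/N$ and true error close to one. The exponent $7/2$ comes from the number of vertices that a lattice polytope of given volume can have.

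## 1 Introduction

A classifier that reports its own uncertainty is useful only if its stated error and rejection rates hold on new data. When labels are scarce, these rates are usually estimated by cross-validation, and the same estimates are used to configure the classifier.

The NUQ method of Kotelevskii et al. [1] is an instructive case. It computes aleatoric and epistemic uncertainty from a kernel vote in the embedding space of a network. Its consistency theorem concerns a prescribed bandwidth with $Nh^d\to\infty$. In practice, $d$ is in the hundreds or thousands and the bandwidth is chosen by cross-validated accuracy. The user must also pick a network, a layer, a kernel and a rejection level. Since the embedding is unrestricted, the weights of the vote have essentially no structure except that they are nonnegative. How many such configurations can be compared before the winner's validation score becomes meaningless?

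For a held-out sample of size proportional to $N$, the answer is any number $e^{o(N)}$. Leave-one-out validation avoids giving up data and is cheap for kernel votes, but it behaves differently. Consider a constant kernel, fair random labels and even $N$. With probability of order $N^{-1/2}$ the labels split evenly. Each deletion then tips the vote against the deleted point, so the estimated error is $1$ while the true error is $1/2$. A union bound over two-sided deviations therefore cannot handle more than about $\sqrt N$ candidates.

That mistake is on the safe side. The dangerous mistake occurs when deleting a point helps its own label, as if the point had been voting against itself. Nonnegative weights can imitate this. For example, $\|v-v'\|^2-\frac12$ is positive for distinct integer vectors and negative for $v=v'$, and its sum over a sample depends on only a few moments. A candidate that guesses these moments can tell deleted training points from new points. We show that all substantial optimism arises from a structure of this kind, and we find how many guesses it needs.

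Our **contributions** are as follows.

1. For every fixed nonnegative weight function and every distribution, leave-one-out underestimates the risk by a constant with probability at most $N^{-7/2+o(1)}$. The result allows any fixed number of classes and any monotone rejection rule, and gives a dimension-free oracle inequality (Section 4).
2. The exponent is optimal. With $O(N^{7/2})$ high-dimensional embeddings and the Gaussian kernel, leave-one-out can select a classifier that is essentially no better than a coin flip, although an accurate one is available (Section 6).
3. The limit depends on the precision of the weights. If each weight function takes $N^{o(1)}$ distinct values, every polynomial number of candidates is safe (Section 4).

## 2 Leave-One-Out Validation of Kernel Classifiers

### 2.1 Classification with a Reject Option

Let $\mathcal D=\{(X_i,Y_i)\}_{i=1}^N$ be an i.i.d. sample on $\mathcal X\times\mathcal C$, where $\mathcal X$ is any measurable space and $\mathcal C$ is a finite set of classes. A *weight function* is a measurable map $w\colon\mathcal X^2\to[0,\infty)$. The main example is
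$$w(x,x')=K\bigl((\varphi(x)-\varphi(x'))/h\bigr)$$
for an embedding $\varphi$, a nonnegative kernel $K$ and a bandwidth $h$. Define the class scores and the Nadaraya–Watson estimate by
$$S_y(x)=\sum_{i=1}^N w(x,X_i)\mathbb 1\{Y_i=y\},\qquad S=\sum_y S_y,\qquad \hat\eta_y=S_y/S .$$

A *decision rule* maps the vector of scores measurably to a class or to "reject". It is *monotone* if an output $y\in\mathcal C$ persists when $S_y$ is raised or another score is lowered. The plain classifier, which outputs the class of largest score with ties broken in a fixed order, is monotone.

The acceptance test of [1], with the kernel estimate of the covariate density, outputs that class when $S>0$ and
$$\hat{\mathbf U}=1-\max_y\hat\eta_y+z\sqrt{\frac{\max_y\hat\eta_y(1-\hat\eta_y)}{S}}\le\lambda_0, \tag{1}$$
and rejects otherwise. The two parts of $\hat{\mathbf U}$ estimate aleatoric and epistemic uncertainty. This rule is monotone for every $z\ge0$ and $\lambda_0<1/2$; see Supplementary Material (SM), Section A.

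A *candidate* $\theta$ consists of a weight function and a monotone decision rule, **both chosen independently of $\mathcal D$**. Embeddings trained on other data are allowed.

### 2.2 Risk and Its Estimation

A correct answer costs $0$, a wrong answer costs $1$, and a rejection costs $\lambda\in[0,1]$. Write $\mathcal R_\lambda(\theta)$ for the expected cost on a new example from the same distribution, conditionally on $\mathcal D$. For a rule that never rejects, this is its error probability.

The leave-one-out estimate $\hat{\mathcal R}_\lambda(\theta)$ is the average cost over the training examples, where the $i$-th term is removed from the scores when $X_i$ is classified. Its expectation equals $\mathbb E\,\mathcal R^{(N-1)}_\lambda(\theta)$, the expected risk after training on $N-1$ examples.

## 3 Algorithmic Description of the Selection Procedure

The input is a sample $\mathcal D$, a cost $\lambda$ and a family $\Theta$ of $M$ candidates.

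1. For each $\theta\in\Theta$, form the matrix $w(X_i,X_j)$ and set its diagonal to zero.
2. Sum each row by class, apply the decision rule, and average the costs to obtain $\hat{\mathcal R}_\lambda(\theta)$.
3. Return a minimizer $\hat\theta$, trained on all of $\mathcal D$, and report $\hat{\mathcal R}_\lambda(\hat\theta)$ as its risk.

All sums run over the whole sample. We do not analyze the nearest-neighbour truncation used for speed in [1].

## 4 Validity of Leave-One-Out Selection with a Reject Option

**Theorem 4.1.** *Fix the number of classes.*

*(a) For every $\kappa\in(0,1)$ there are $c>0$ and $N_0$ such that, for all $N\ge N_0$, all distributions and all candidates $\theta$,*
$$\mathbb P\Bigl(\sup_{\lambda\in[0,1]}\bigl\{\mathcal R_\lambda(\theta)-\hat{\mathcal R}_\lambda(\theta)\bigr\}>N^{-c}\Bigr)\le N^{-7/2+\kappa}.$$

*(b) For every $B>0$ there are $c>0$ and $N_0$ such that, for all $N\ge N_0$ and all distributions, this probability is at most $N^{-B}$ whenever the weight function takes at most $N^c$ distinct values.*

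The proof is in SM, Sections A–C.

**Corollary 4.2.** *Take $\kappa$, $c$ and $N\ge N_0$ as in part (a), and any family $\Theta$ of $M$ candidates. With probability at least $1-MN^{-7/2+\kappa}$, we have $\mathcal R_\lambda(\theta)\le\hat{\mathcal R}_\lambda(\theta)+N^{-c}$ for all $\theta\in\Theta$ and all $\lambda$. Moreover,*
$$\mathbb E\,\mathcal R_\lambda(\hat\theta)\le\min_{\theta\in\Theta}\mathbb E\,\mathcal R_\lambda^{(N-1)}(\theta)+N^{-c}+MN^{-7/2+\kappa}.$$

The first statement is a union bound. The second follows because risks lie in $[0,1]$ and $\mathbb E\min_\theta\hat{\mathcal R}_\lambda\le\min_\theta\mathbb E\hat{\mathcal R}_\lambda$. The next result shows that $7/2$ cannot be increased in either statement.

**Theorem 4.3.** *For every $\varepsilon\in(0,1/10)$ there are a distribution with two equiprobable classes and a constant $C_\varepsilon$ with the following property. For every large $N$ there is a deterministic family of at most $C_\varepsilon N^{7/2}$ embeddings, of dimension at most $C_\varepsilon N$, whose plain classifiers with weights $\exp(-\|\varphi(x)-\varphi(x')\|^2)$ satisfy, with probability at least $1-\varepsilon$:*

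1. *some member has leave-one-out error at most $2/N$ and true error at least $1-2\varepsilon$;*
2. *some member has true error $\varepsilon$, but every minimizer of the leave-one-out error has true error at least $1/2-2\varepsilon$.*

The origin of the exponent can be seen as follows. We prove that optimism forces $N^{1-o(1)}$ vectors derived from the weights into convex position, and forces their random sum close to a prescribed point. For $N$ vertices of a lattice polytope of dimension $d$, such a coincidence has probability at most about
$$N^{-d/2}\cdot N^{-(d+1)/(d-1)}.$$
The first factor reflects the spread of a random sum. The second reflects the least possible volume of the polytope. The product is largest at $d=3$, where it equals $N^{-7/2}$.

## 5 Related Work

Distribution-free analysis of leave-one-out goes back to Rogers and Wagner [2] and Devroye and Wagner [3], who bounded its mean squared deviation for local rules and for certain kernel rules. The book [4] covers these results and the automatic choice of bandwidth. Kearns and Ron [5] developed the connection with stability. The majority vote is a standard hard case, recently used by Nachum, Urbanke and Weinberger [6] to study the limits of $k$-fold validation. As explained in Section 1, two-sided bounds cannot reach the range of Theorem 4.1.

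Exponential tails are known under uniform stability [7], which a thresholded vote generally lacks. They are also known for nearest-neighbour classification [8] and regression [9], with constants that depend on the dimension. Hall and Kang [10] study bandwidth choice for smooth class densities. Theorem 4.3 shows that no distribution-free exponential tail exists for general kernel classifiers, even on the optimistic side. We know of no earlier determination of the polynomial tail.

Our proof uses the small-ball theorems of Halász [11] and Nguyen and Vu [12], and Andrews' theorem on lattice polytopes [13]. Grebennikov and Kwan [14] previously combined inverse Littlewood–Offord theory with lattice point counting, including for target sets in convex position. Here it is the summands that are in convex position. We also borrow the maximal-volume principle [15] and the sample compression argument [16]. The lattice set in Section 6 is a hyperbolic analogue of the vertex set of the integer hull of a ball [17].

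## 6 A Family of Embeddings That Defeats Leave-One-Out

This section proves Theorem 4.3. On $\mathbb Z^3$ put $[v,v']=v_0v_0'-v_1v_1'-v_2v_2'$, and take $\rho=\lceil(800N/\varepsilon)^{2/3}\rceil$. By Lemma D.1 there are an integer $a>14\rho^2$ and a set $\mathcal Z$ of $\lceil N/\varepsilon\rceil$ integer points in $(4\rho,5\rho]\times(0,\rho]^2$ such that
$$0<[v,v]\le a-1,\qquad [v,v']>a\qquad\text{for distinct }v,v'\in\mathcal Z. \tag{2}$$

### 6.1 Data and Embeddings

Let $X=(Y,U,V)$. The label $Y$ is uniform on $\{\pm1\}$, $U$ is $Y$ flipped independently with probability $\varepsilon$, and $V$ is an independent uniform variable on $[0,1]$.

Fix large integers $H$ and $L$. From $V$ extract two independent quantities: a uniform point $v\in\mathcal Z$, and a *tag* in $\{0,\dots,L\}$ that takes each nonzero value with probability $2H/(LN)$.

One member of the family is the embedding $\varphi_0(X)=U$. The others are indexed by tags $l_+,l_-\in\{1,\dots,L\}$ and a vector $s\in\mathbb Z^3$ with $\|s\|_\infty\le H\rho\sqrt N$. Their number is $O(\rho^3N^{3/2})=O(N^{7/2})$.

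Member $(l_+,l_-,s)$ sends a point with label $y$ and tag $l_y$ to a special symbol $\star_y$. It sends every other point to $\zeta=yv$, and we call such points *ordinary*. For distinct images $\zeta,\zeta'$ with labels $y,y'$, prescribe the symmetric weights
$$w(\zeta,\zeta')=yy'\bigl([\zeta,\zeta']-a\bigr),\qquad w(\zeta,\star_y)=(N-2)a-[\zeta,s]+\tfrac12,$$
$$w(\zeta,\star_{-y})=w(\star_+,\star_-)=1 .$$
They are positive for large $N$, by (2) and because $|[\zeta,s]|\le7H\rho^2\sqrt N=o(Na)$.

These weights can be realized by a Gaussian kernel. If real numbers $\beta_\omega$, indexed by the $2|\mathcal Z|+2$ images, sum to zero, then
$$\sum_{\omega\ne\omega'}\beta_\omega\beta_{\omega'}\bigl(\tau-\log w(\omega,\omega')\bigr)=-\tau\|\beta\|^2-\sum_{\omega\ne\omega'}\beta_\omega\beta_{\omega'}\log w(\omega,\omega').$$
For large $\tau$ this is nonpositive for all such $\beta$. By Schoenberg's criterion [18], the images can then be placed in $\mathbb R^{2|\mathcal Z|+2}$ with squared distances $\tau-\log w$. The Gaussian kernel equals $e^{-\tau}w$ on distinct images and $1$ on equal ones.

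### 6.2 True and Estimated Errors

Consider the following event:

- no combination of a label and a nonzero tag occurs twice in the sample;
- each label occurs with some nonzero tag;
- $\|\sum_iY_iv_i\|_\infty\le(H-1)\rho\sqrt N$.

By union bounds and Chebyshev's inequality, it fails with probability at most $H^2/L+2e^{-H}+27/(H-1)^2$. Choose $H$ and then $L$ so that this is below $\varepsilon/2$, and work on the event.

Fix a member $(l_+,l_-,s)$ and let $\Sigma$ be the sum of its ordinary training images. The *margin* of a point is $e^\tau$ times the score of its true label minus the other score. Take a new ordinary point whose image $\zeta$ does not occur in the sample. If both special symbols occur in the sample, its margin is
$$[\zeta,\Sigma]-(N-2)a+w(\zeta,\star_y)-1=[\zeta,\Sigma-s]-\tfrac12. \tag{3}$$
If only $\star_y$ occurs, the margin is $[\zeta,\Sigma-s]-a+\frac12$. If $\star_y$ does not occur, it is at most $[\zeta,\Sigma]-(N-1)a$. Thus (3) is an upper bound in every case.

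A new point has a nonzero tag or a previously seen $v$ with probability at most $2H/N+\varepsilon\le2\varepsilon$. The law of $Yv$ is symmetric about zero. Hence every member other than $\varphi_0$ has true error at least $1/2-2\varepsilon$.

Now choose $l_+,l_-$ so that both special symbols occur, and choose $s=\Sigma$. This vector is in the allowed range, since omitting two points changes the sum by at most $10\rho$. By (3), this member has true error at least $1-2\varepsilon$. Yet the leave-one-out margin of an ordinary training point $\zeta_i$ is at least
$$\sum_{j\ne i,\ j\text{ ordinary}}\bigl([\zeta_i,\zeta_j]-a\bigr)+(N-2)a-[\zeta_i,\Sigma]-\tfrac12=a-[\zeta_i,\zeta_i]-\tfrac12\ge\tfrac12 .$$
Repeated images only increase the margin, because they contribute $e^\tau$ in place of a negative term. The leave-one-out error is therefore at most $2/N$.

Finally, by the law of large numbers, with probability tending to one the classifier for $\varphi_0$ and all its leave-one-out versions predict $U$. Its true error is then $\varepsilon$, and its leave-one-out error tends to $\varepsilon$ in probability. So it is not a minimizer, and both claims follow. ∎

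## 7 Conclusions

For kernel classifiers chosen in advance, leave-one-out validation can compare $N^{7/2-o(1)}$ candidates without any assumption on dimension or smoothness, and it can fail completely on $O(N^{7/2})$ candidates. The guarantee covers the kernel-based NUQ rejection rule, so embeddings, bandwidths and rejection levels below $1/2$ can be selected jointly from a finite list.

The result identifies an exponent and does not give practical constants: our $c$ is of order $\kappa^2$, and $N_0$ is not explicit. It also leaves open continuous families of candidates and embeddings fitted to the validation sample itself.

# Supplementary Material

Unless stated otherwise, $\xi_1,\xi_2,\dots$ are independent uniform signs.

## A Multiclass Rules and Reduction to Random Signs

### A.1 Monotonicity of the NUQ Rule

Suppose rule (1) outputs $y$, and put $e=1-\hat\eta_y\le\lambda_0<1/2$. The maximum under the root is then $e(1-e)$. Raising $S_y$ or lowering another score cannot increase $e$, so $y$ remains the leading class. The case $e=0$ is immediate. Otherwise,
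$$\hat{\mathbf U}=e+z\sqrt{\frac{e^2(1-e)}{S-S_y}}=e+\frac{z\sqrt e\,(1-e)}{\sqrt{S_y}} .$$

For fixed $S-S_y$, the first expression increases with $e\in[0,1/2]$. So raising $S_y$ preserves acceptance.

For fixed $S_y$, the second expression is concave in $e$ and exceeds $\lambda_0$ at $e=1/2$. The rejected values of $e\in[0,1/2]$ therefore form an interval containing $1/2$. So lowering another score also preserves acceptance.

### A.2 Proof of Theorem 4.1

We derive the theorem from the following statement.

**Theorem A.1.** *Let $\gamma\in(0,1/10]$ and $A\ge4$. There are $c_0\in(0,\gamma)$ and $n_0$ with the following property. For $n\ge n_0$, let $W$ be a nonnegative $n\times n$ matrix with zero diagonal, let $t\in\mathbb R^n$, and put*
$$F=W\xi-t,\qquad T=\sum_{i=1}^n\xi_i\mathbb 1\{F_i>0\}.$$
*Then*
$$\mathbb P\Bigl(T\ge5n^{1-c_0},\ \sum_i\xi_i=0\Bigr)\le n^{-4+9\gamma}.$$
*If each row of $W$ takes at most $n^{c_0}$ distinct values, this probability is at most $n^{-A}$.*

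*Proof of Theorem 4.1.* Consider two notions of success: "the output is correct" and "the output is correct or is a rejection". The cost equals $\lambda$ times the indicator that the first fails, plus $1-\lambda$ times the indicator that the second fails. It suffices to show, for each notion, that the leave-one-out success frequency exceeds the true success probability by at most $N^{-c}$.

For part (a), take $\gamma=\kappa/14$ and $A=4$. Fix a class $y$. Condition on all labels and on all training points of other classes, and suppose that class $y$ has $N_y\ge N^{1-\gamma}$ examples. By monotonicity, success at a point $x$ of class $y$ means that $S_y(x)$ belongs to an upward closed set. This set is determined by $x$ and the conditioning.

Let $g_y$ be the true success probability on class $y$, and $\hat g_y$ the leave-one-out success frequency on that class. Let $g_y'$ be the success frequency on $N_y$ additional independent points of class $y$. Hoeffding's inequality gives $g_y'\le g_y+N^{-1/4}$, except with probability smaller than every power of $1/N$.

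List the $n=2N_y$ points of class $y$ in random order as $x_1,\dots,x_n$. Set $\xi_i=1$ for training points and $\xi_i=-1$ for additional points. Given the list, $\xi$ is uniform among sign vectors with zero sum.

Put $W_{ij}=w(x_i,x_j)$ for $i\ne j$, and $W_{ii}=0$. For either kind of point, the score used at $x_i$ is $\sum_jW_{ij}(1+\xi_j)/2$. It takes finitely many values, so success at $x_i$ has the form $(W\xi)_i>t_i$. Hence $N_y(\hat g_y-g_y')=T$.

Independent signs sum to zero with probability at least $(2n)^{-1/2}$. Theorem A.1 therefore gives
$$\mathbb P\bigl(\hat g_y-g_y'\ge10N^{-c_0/2}\bigr)\le2n^{-7/2+9\gamma}\le2N^{-7/2+13\gamma}.$$

Each smaller class contributes at most $N^{-\gamma}$ to the success frequency. Also, $|N_y/N-\mathbb P(Y=y)|\le N^{-1/4}$ for all $y$, except with superpolynomially small probability. Outside all these exceptional events,
$$\sum_y\frac{N_y}N\hat g_y-\sum_y\mathbb P(Y=y)g_y\le10N^{-c_0/2}+(1+|\mathcal C|)N^{-1/4}+|\mathcal C|N^{-\gamma}.$$
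This proves (a) with $c=c_0/3$.

For part (b), use $\gamma=1/14$, $A=2B+4$ and the last assertion of Theorem A.1. It applies because $N^c+1\le n^{c_0}$ for large $N$. ∎

## B Proof of Theorem A.1

The proof uses Lemmas C.1 and C.2, which are stated and proved in the next section. Set
$$q=\Bigl\lceil\frac{2(A+2)}\gamma\Bigr\rceil+1,\quad c_0=\frac\gamma{12q},\quad \epsilon=n^{-c_0},\quad b=\lceil n^{3c_0}\rceil,\quad k=\lceil n^\gamma\rceil,\quad k'=kb^q .$$
Constants depend only on $\gamma$ and $A$, and $n$ is large. Note that $b^q=O(n^{\gamma/4})$. Call an event *negligible* if its probability is $O(n^{-A-2})$.

Raising the thresholds slightly, we may assume without changing $T$ that $F_i\ne0$ for all $i$ and $\xi$. Write $W_i$ for the $i$-th row. For a subspace $V\subset\mathbb R^n$, define the distance to $V$ with $k$ coordinates ignored:
$$d_k(u,V)=\min_{|K|\le k}\ \min_{L\in V}\ \max_{j\notin K}|u_j-L_j| .$$

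### B.1 A Few Rows Approximate Almost All Rows

Draw $r_1,\dots,r_b$ independently and uniformly from $[n]$, independently of $\xi$. For $J\subset[b]$ let $V_J=\operatorname{span}\{W_{r_s}:s\in J\}$. Call row $i$ *$J$-regular* if
$$4b\,d_{k'}(W_i,V_J)\le|F_i| .$$
We show that, outside a negligible event, there is a set $J$ with $|J|<q$ for which all but $\epsilon n$ rows are $J$-regular.

For $|J|=q$ and $s\in J$, put $\delta_{J,s}=d_k(W_{r_s},V_{J\setminus\{s\}})$. Consider the event
$$|F_{r_s}|\le4qb\,\delta_{J,s}\quad\text{for all }s\in J. \tag{4}$$
It is empty unless every $\delta_{J,s}$ is positive. In that case define the vectors $\sqrt q\,(W_{r_sj}/\delta_{J,s})_{s\in J}\in\mathbb R^q$ for $j\in[n]$.

Every unit vector has a coordinate of absolute value at least $q^{-1/2}$. By the definition of the corresponding $\delta_{J,s}$, its inner product with more than $k$ of these vectors has absolute value at least one. Event (4) confines their signed sum to $O(b^q)$ unit balls. By Lemma C.1, the probability that (4) holds for some $J$ is $O(b^{2q}k^{-q/2})$, which is negligible.

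Suppose (4) fails for every $J$ of size $q$. For each such $J$, pick an index $s$ at which it fails, and delete the at most $k$ columns ignored in $\delta_{J,s}$. At most $k'$ columns are deleted in total. Let $u_s$ be the restriction of $W_{r_s}/|F_{r_s}|$ to the remaining columns. Among any $q$ of these vectors, one is at sup-norm distance less than $1/(4qb)$ from the span of the others.

Let $\operatorname{vol}(J)$ be the largest absolute value of a $|J|\times|J|$ minor of the rows $(u_s)_{s\in J}$, with $\operatorname{vol}(\emptyset)=1$. For $s\notin J$, let $D$ be the sup-norm distance from $u_s$ to the span of these rows. Then
$$\operatorname{vol}(J)\,D\le\operatorname{vol}(J\cup\{s\})\le(|J|+1)\operatorname{vol}(J)\,D. \tag{5}$$
For the lower bound, subtract from $u_s$ the combination that agrees with it on the columns of a largest minor. For the upper bound, subtract a best approximation and expand along that row.

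Choose $J$ with $|J|\le q$ to maximize $(4b)^{|J|}\operatorname{vol}(J)$. The upper bound in (5) excludes $|J|=q$. The lower bound then puts every $u_s$ within $1/(4b)$ of the span. Thus all $b$ drawn rows are $J$-regular.

For a fixed $J$, regularity depends only on $\xi$ and $(r_s)_{s\in J}$. If more than $\epsilon n$ rows are not $J$-regular, the other draws miss all of them with probability at most $e^{-\epsilon(b-q)}$. This remains negligible after a union bound over the at most $b^q$ sets $J$, which proves the claim.

### B.2 Optimism Requires Many Negative Diagonal Entries

Fix the draws and a set $J$ with $|J|<q$. Put $V=V_J$ and $d_i=d_{k'}(W_i,V)$. Choose, independently of $\xi$, decompositions and sets $K_i$ with
$$W_i=L_i+E_i,\qquad L_i\in V,\qquad |K_i|\le k',\qquad|E_{ij}|\le d_i\ \text{ for }j\notin K_i.$$
Since $W_{ii}=0$, we have $L_{ii}=-E_{ii}$.

Partition $[n]$ into blocks of sizes between $b$ and $2b$. Call $i$ *clear* if its block contains no element of $K_i\setminus\{i\}$. Under a random permutation of the indices, the expected number of rows that are not clear is at most $2bk'\le\epsilon n$. Fix a partition attaining this bound.

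For $i$ in a block $\mathcal B$ and $\sigma\in V$, define
$$H_i(\sigma)=\langle L_i,\sigma\rangle+\sum_{j\notin\mathcal B}E_{ij}\xi_j-t_i .$$
Given the signs outside $\mathcal B$, these are at most $2b$ fixed affine functions on a space of dimension less than $q$. They produce at most $(2b+1)^q$ patterns $(\mathbb 1\{H_i(\sigma)>0\})_{i\in\mathcal B}$. For each pattern, Hoeffding's inequality bounds by $e^{-\epsilon^2b/2}$ the probability that its inner product with $(\xi_i)_{i\in\mathcal B}$ exceeds $\epsilon|\mathcal B|$. Since $\epsilon^2b\ge n^{c_0}$, outside a negligible event we have
$$\sum_{i=1}^n\xi_i\mathbb 1\{H_i(\sigma)>0\}\le\epsilon n\qquad\text{for all }J\text{ and all }\sigma\in V_J. \tag{6}$$

Take $\sigma$ to be the orthogonal projection of $\xi$ onto $V$. For a row that is regular and clear,
$$F_i=H_i(\sigma)+E_{ii}\xi_i+\Delta_i,\qquad|\Delta_i|\le2bd_i\le|F_i|/2 .$$
If this row contributes more to $T$ than to (6), then $\xi_iF_i=|F_i|$ and $\xi_iH_i(\sigma)\le0$. It follows that $E_{ii}\ge|F_i|/2\ge2bd_i$. Define
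$$G=\{i:E_{ii}>0,\ E_{ii}\ge2bd_i\},\qquad G(\xi)=\{i\in G:|F_i|\le2E_{ii}\}.$$
Each row contributes at most one more to $T$ than to (6). For the set $J$ found in Section B.1, we get $T\le3\epsilon n+|G(\xi)|$. Thus $T\ge5\epsilon n$ implies $|G(\xi)|\ge2\epsilon n$.

### B.3 Reduction to a Few Small-Ball Events

For $i\in G$ put $a_i=L_i/E_{ii}\in V$. The zero diagonal and the nonnegativity of $W$ give
$$a_i(i)=-1,\qquad a_i(j)\ge-\frac1{2b}\quad\text{for }j\notin K_i. \tag{7}$$

Draw a second independent uniform sample $r_1',\dots,r_b'$ from $[n]$. Let $J'\subset[b]$ have size less than $q$, and suppose $R=\{r_s':s\in J'\}$ is contained in $G$. Define
$$G_{J'}=\Bigl\{i\in G:\ a_i=\sum_{r\in R}\alpha_{ir}a_r\ \text{ for some }\alpha_i\in[-1,1]^R\Bigr\}.$$
For fixed $J$ and $J'$, this set does not depend on $\xi$.

Among the draws that fall in $G(\xi)$, choose $J'$ so that the vectors $a_r$, $r\in R$, form a basis of maximal volume for the span of their $a$-vectors. By Cramer's rule, no draw falls in $G(\xi)\setminus G_{J'}$. The last argument of Section B.1, with a union bound over the at most $b^{2q}$ pairs $(J,J')$, shows that $|G(\xi)\setminus G_{J'}|\le\epsilon n$ outside a negligible event.

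Consequently, up to a negligible event, the event in Theorem A.1 is contained in the union of the events
$$\sum_j\xi_j=0,\qquad|F_r|\le2E_{rr}\ \text{ for all }r\in R, \tag{8}$$
over those pairs $(J,J')$ for which $|G_{J'}|\ge\epsilon n$. This collection of pairs is determined by the two samples of rows.

### B.4 The Columns Are in Convex Position

Fix both samples and one such pair. Put $c_j=(2W_{rj}/E_{rr})_{r\in R}$ and $K_R=\bigcup_{r\in R}K_r$. For $j\notin K_R$ and $i\in G_{J'}$,
$$\bigl|\langle\alpha_i,c_j\rangle-2a_i(j)\bigr|\le q/b. \tag{9}$$

On the vertex set $G_{J'}\setminus K_R$, join distinct $i$ and $j$ when $j\in K_i$ or $i\in K_j$. This graph has at least $\epsilon n/2$ vertices and average degree at most $2k'$. By Turán's theorem it has an independent set $I$ with
$$|I|\ge\frac{\epsilon n}{2(2k'+1)}\ge n^{1-2\gamma}.$$
By (7) and (9), distinct $i,j\in I$ satisfy
$$\langle\alpha_i,c_j-c_i\rangle\ge2-(2q+1)/b\ge1 .$$

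Event (8) fixes $\sum_j\xi_j$ and places $\sum_j\xi_jc_j$ within sup-norm distance $4$ of a fixed point. Condition on the signs outside $I$ and apply Lemma C.2. The probability of (8) is $O(n^{-4+8\gamma}\log^qn)$. There are $O(n^{\gamma/2})$ pairs, so the first assertion follows.

For the last assertion, note that the vectors $c_j$, $j\in I$, are distinct. If each row takes at most $n^{c_0}$ values, there are at most $n^{c_0q}=n^{\gamma/12}<|I|$ possible vectors. Hence no such pair $(J,J')$ exists, and only the negligible events remain. ∎

## C Small-Ball Estimates

We use three published theorems.

**Halász [11].** Let $c_1,\dots,c_m\in\mathbb R^q$. Suppose that for every unit vector $e$, at least $\delta m$ of them satisfy $|\langle c_j,e\rangle|\ge1$. Then $\sum_j\xi_jc_j$ lies in any given unit ball with probability $O_{q,\delta}(m^{-q/2})$.

**Nguyen–Vu [12].** Fix $C_1>0$ and $\delta\in(0,1)$. Suppose that the signed sum of $m$ elements of a torsion-free abelian group takes some value with probability $p\ge m^{-C_1}$. Then all but $\delta m$ of the elements, counted with multiplicity, lie in a set
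$$Q=\Bigl\{\sum_{s=1}^rn_sh_s:\ n_s\in\mathbb Z,\ |n_s|\le N_s\Bigr\}.$$
Here all the displayed sums are distinct, $r=O_{C_1,\delta}(1)$ and $|Q|=O_{C_1,\delta}(p^{-1}m^{-r/2})$.

**Andrews [13].** For $d\ge2$, a $d$-dimensional polytope with $m$ vertices, all in $\mathbb Z^d$, has volume at least $c_d\,m^{(d+1)/(d-1)}$, where $c_d>0$.

**Lemma C.1.** *Let $c_1,\dots,c_n\in\mathbb R^q$. Suppose that for every unit vector $e$, at least $k\ge q$ of them satisfy $|\langle c_j,e\rangle|\ge1$. Then $\sum_j\xi_jc_j$ lies in any given unit ball with probability $O_q(k^{-q/2})$.*

*Proof.* Remove a $q$-tuple of maximal absolute determinant, and repeat until $\lfloor k/q\rfloor$ tuples have been removed. Before each removal, and for each $e$, some remaining vector has $|\langle c_j,e\rangle|\ge1$. In particular, the remaining vectors span $\mathbb R^q$. By Cramer's rule, that vector is a combination of the chosen tuple with coefficients in $[-1,1]$. Hence each tuple contains a vector with $|\langle c_j,e\rangle|\ge1/q$.

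Condition on the signs of the vectors never removed. Apply Halász's theorem with $\delta=1/q$ to the removed vectors multiplied by $q$. ∎

**Lemma C.2.** *Let $m\ge2$, $c_1,\dots,c_m\in\mathbb R^q$ and $\alpha_1,\dots,\alpha_m\in[-1,1]^q$. Suppose that $\langle\alpha_i,c_j-c_i\rangle\ge1$ whenever $i\ne j$. Then, for all $x_0\in\mathbb R$ and $x\in\mathbb R^q$,*
$$p:=\mathbb P\Bigl(\sum_j\xi_j=x_0,\ \Bigl\|\sum_j\xi_jc_j-x\Bigr\|_\infty\le4\Bigr)=O_q\bigl(m^{-4}\log^qm\bigr).$$

*Proof.* Implicit constants depend only on $q$. We may assume that $m$ is large and $p\ge m^{-4}$. Put $\ell=\lceil\sqrt m\rceil$.

For a symmetric convex body $\mathcal K$, a lattice $\Gamma$ in dimension $r$ and $t\ge1$, we will use
$$|t\mathcal K\cap\Gamma|\le(4t+1)^r|\mathcal K\cap\Gamma|. \tag{10}$$
This follows by covering $t\mathcal K$ with $(4t+1)^r$ translates of $\mathcal K/2$.

*Step 1: passing to a lattice.* Round $c_j$ to $c_j'\in\ell^{-1}\mathbb Z^q$, with sup-norm error at most $1/\ell$. In $\mathbb R^{1+q}$, consider the $m$ vectors $(1,c_j')$ together with $m$ copies of each $(0,e_s/\ell)$, where $e_1,\dots,e_q$ is the standard basis.

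Their signed sum differs from $(\sum_j\xi_j,\sum_j\xi_jc_j)$ only in the last $q$ coordinates. By Hoeffding's inequality, the difference exceeds $\log m$ in sup norm with probability at most $2qe^{-(\log m)^2/4}\le p/2$. Hence the signed sum takes some single value with probability at least a constant times $p/(\ell\log m)^q$.

Apply the Nguyen–Vu theorem, allowing at most $m/2$ exceptions. We obtain a set $Q$ of bounded rank $r$ with
$$|Q|\,\ell^{\,r-q}\lesssim p^{-1}\log^qm. \tag{11}$$
It contains every $(0,e_s/\ell)$ and at least $m/2$ of the $(1,c_j')$. Discard the other indices $j$.

Write $Q$ as the injective image of $\mathcal K\cap\Gamma$ under a linear map $(\phi_0,\phi)\colon\mathbb R^r\to\mathbb R\times\mathbb R^q$, where $\Gamma=\mathbb Z^r$ and $\mathcal K$ is a symmetric box. Let $z_j$ and $g_s$ in $\mathcal K\cap\Gamma$ be the preimages of $(1,c_j')$ and $(0,e_s/\ell)$. The $g_s$ are linearly independent.

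The next two steps recover the factor $\ell^q$ lost in rounding. Put $\tau=\lfloor\beta\ell\rfloor$, where $\beta=\beta(q)>0$ is small.

*Step 2: removing short directions.* Let $\tau_s=\max\{t:tg_s\in\mathcal K\}\ge1$, and choose $s$ with the smallest $\tau_s$. Suppose $\tau_s<\tau$. A supporting hyperplane gives a linear functional $\psi$ with $\psi(g_s)=1$ and $|\psi|\le\tau_s$ on $\mathcal K$. Apply the projection
$$\pi(z)=z-\psi(z)g_s$$
to $\Gamma$, $\mathcal K$, the $z_j$ and the other $g_{s'}$, and discard $g_s$. This has the following effects.

- The image $\pi\Gamma$ is a lattice of rank one less, and the remaining $\pi g_{s'}$ are linearly independent.
- Every point of $\pi\mathcal K\cap\pi\Gamma$ has a preimage in $2\mathcal K\cap\Gamma$, because $g_s\in\mathcal K\cap\Gamma$. By (10), the number of lattice points grows by at most a constant factor.
- We have $|\psi(g_{s'})|\le\tau_s/\tau_{s'}\le1$. So the largest of the norms $\|\phi(g_{s'})\|_\infty$ at most doubles.
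- The values of $\phi_0$ do not change, and $\phi(z_j)$ moves by at most $\tau\|\phi(g_s)\|_\infty$.

Repeat as long as possible, keeping the same notation. We are left with $q'\le q$ vectors $g_s$ and a lattice of rank $r'=r-q+q'$, such that
$$\tau g_s\in\mathcal K,\qquad\|\phi(g_s)\|_\infty\le2^q/\ell,\qquad|\mathcal K\cap\Gamma|\lesssim|Q|.$$
Each $\phi(z_j)$ has moved by at most $q2^q\beta$.

*Step 3: coarsening long directions.* Choose a basis $f_1,\dots,f_{r'}$ of $\Gamma$ whose first $q'$ members are combinations of the $g_s$ with coefficients in $[-1,1]$. To obtain it, take the usual triangular basis of $\Gamma\cap\operatorname{span}\{g_s\}$ relative to the $g_s$, and extend it to $\Gamma$.

Let $\Gamma'$ be generated by $\tau f_1,\dots,\tau f_{q'},f_{q'+1},\dots,f_{r'}$. The $\tau^{q'}$ coset representatives $\sum_{s\le q'}n_sf_s$, with $0\le n_s<\tau$, lie in $q^2\mathcal K$. They satisfy $\phi_0=0$ and $\|\phi\|_\infty\le q^22^q\beta$.

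Subtract from each $z_j$ its representative. This gives $z_j'\in\mathcal K'\cap\Gamma'$, where $\mathcal K'=(1+q^2)\mathcal K$. The translates of $2\mathcal K'\cap\Gamma'$ by the representatives are disjoint and lie in $(2+3q^2)\mathcal K\cap\Gamma$. So (10) gives
$$\tau^{q'}\,|2\mathcal K'\cap\Gamma'|\lesssim|Q|. \tag{12}$$

*Step 4: counting vertices.* For small $\beta$ and large $m$, we have $\|\phi(z_j')-c_j\|_\infty\le1/(4q)$. Therefore
$$\langle\alpha_i,\phi(z_j')-\phi(z_i')\rangle\ge1/2\qquad(i\ne j).$$
The $z_j'$ are thus distinct vertices of their convex hull $P$, and there are at least $m/2$ of them. Let $d\ge2$ be the dimension of $P$. Since $P\subset\{\phi_0=1\}$, we have $r'\ge d+1$.

Measure volume relative to the lattice $\Gamma'\cap\operatorname{span}(P-P)$. By averaging, some translate of $P$ contains at least $\operatorname{vol}(P)$ lattice points. Hence so does $P-P\subset2\mathcal K'$. By (12) and Andrews' theorem,
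$$|Q|\,\ell^{\,r-q}\gtrsim\ell^{\,r'}\operatorname{vol}(P)\gtrsim m^{\frac{d+1}2+\frac{d+1}{d-1}}=m^{4+\frac{(d-3)^2}{2(d-1)}}\ge m^4 .$$
Comparison with (11) finishes the proof. ∎

## D The Lattice Set Used in Section 6

**Lemma D.1.** *For every large integer $\rho$ there are an integer $a>14\rho^2$ and a set of at least $\rho^{3/2}/400$ integer points in $(4\rho,5\rho]\times(0,\rho]^2$ satisfying (2).*

*Proof.* The box has $\rho^3$ integer points, and each satisfies $14\rho^2<[v,v]<25\rho^2$. Put $\Delta=\lfloor\sqrt\rho/14\rfloor$. Call $v$ *crowded* if another integer point $v'=v+u$ of the box satisfies
$$\bigl|[v',v']-[v,v]\bigr|\le\Delta,\qquad[u,u]\ge-2\Delta. \tag{13}$$

The first condition reads $|[u,v+v']|\le\Delta$. It gives $4|u_0|\le|u_1|+|u_2|+\Delta/(2\rho)$, and by integrality the last term can be dropped. Put $\mu=\max(|u_1|,|u_2|)$. Then $|u_0|\le\mu/2$ and $\mu\ge1$. Hence $[u,u]\le-3\mu^2/4$, and the second condition gives $\mu^2\le3\Delta$.

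There are at most $16\mu^2$ vectors $u$ with a given $\mu$. For each of them, the first condition confines $[v,u]$ to an interval of length $\Delta$. This allows at most $\rho^2(\Delta/\mu+1)\le2\rho^2\Delta/\mu$ points $v$. The number of crowded points is therefore at most
$$\sum_{\mu\le\sqrt{3\Delta}}32\mu\Delta\rho^2\le96\Delta^2\rho^2\le\rho^3/2 .$$

Cover the range of $[v,v]$ by at most $12\rho^2/\Delta$ windows of $\Delta$ consecutive integers. Some window $\{a-\Delta,\dots,a-1\}$ contains the values of at least $\rho\Delta/24\ge\rho^{3/2}/400$ points that are not crowded.

Two distinct such points satisfy the first condition in (13), so they violate the second. Consequently,
$$2[v,v']=[v,v]+[v',v']-[u,u]>2(a-\Delta)+2\Delta=2a .$$
Together with $[v,v]\le a-1$, this is (2). ∎
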